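# How Far Vaccine Confidence Can Postpone the Epidemic Peak in a Population Without Prior Immunity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the SIRS-V$_\kappa$ model of Leung, Gibbs and Paré, vaccination saturates at a confidence level $\kappa$. Their simulations show a peak height that falls with $\kappa$ and a peak time that rises and then falls, which they leave unexplained. We study both quantities for an outbreak that grows from an infected fraction $\varepsilon$ with no prior immunity. The height is always strictly decreasing in $\kappa$. The peak time need not even be unimodal, and it can be infinite. We find its exact leading order as $\varepsilon\to0$ for every $\kappa$ other than the eradication threshold. We also show that the confidence levels at which some seed produces no peak form an explicit union of one or two intervals. Finally, no vaccination schedule delays the peak beyond what this model can approach. For small seeds and negligible waning, the largest peak time is asymptotically $0.937\ldots/\sqrt{\beta\gamma\varepsilon}$. It becomes unbounded at a waning rate of order $\sqrt{\beta\gamma\varepsilon}$.

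## I. Introduction

Since the work of Kermack and McKendrick [1], compartmental models have been used to predict whether an infection persists, how high it climbs, and when it turns. For the SIR model, the peak time has integral representations and explicit approximations [2], [3]. Vaccination and loss of immunity destroy the first integral on which these results rest.

To describe hesitancy, Leung, Gibbs and Paré [4] added to the SIRS model a vaccinated class with carrying capacity $\kappa$. They showed that the disease-free equilibrium is globally stable exactly when $\kappa\ge1-\gamma/\beta$. Their evidence on the transient is numerical: in [4, Fig. 6] the peak height decreases with $\kappa$, while the peak time has a single interior maximum. They list the dependence of the peak time on $\kappa$ as future work.

The closest results concern other models. Win, Lin and Zhang [5, Thm. 4.2], extending [2], give an upper bound of order $1/\varepsilon$ on the peak time under pulses of a leaky vaccine. Shiryaev [6] approximates the peak height for a constant vaccination rate, permanent immunity and a large reproduction number. Ilnytskyi and Patsahan [7] observe numerically that SEIRS peak times diverge near the epidemic threshold. Chikina and Pegden [8] give counterexamples and a comparison theorem for monotonicity of the SIR final size.

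This paper determines how far the observations in [4] extend when nobody is initially immune. The observation on height holds for all parameters (Theorem 1). The peak time obeys an explicit small-seed law and can be infinite on at most two intervals of confidence levels (Theorem 2). Its largest value over all vaccination schedules is described in Theorem 3. At the transmission, recovery and roll-out rates used in [4], two intervals do occur, and unimodality can fail even when every peak time is finite (Theorem 4).

## II. SIRS-V$_\kappa$ Model

A *schedule* is a piecewise continuous vaccination rate $a(t)\ge0$. Writing $N=S+R$, the dynamics are
$$
\begin{aligned}
\dot S&=-\beta SI-aS+\omega R, & \dot I&=\beta SI-\gamma I,\\
\dot R&=\gamma I-\omega R-aR, & \dot V&=aN.
\end{aligned}\tag{1}
$$
Here $\beta$, $\gamma$ and $\omega$ are the rates of transmission, recovery and waning. The SIRS-V$_\kappa$ model, with roll-out rate $\rho>0$ and confidence $\kappa>0$, is the case
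$$
a=\rho(1-V/\kappa),\qquad\text{so that}\qquad \dot a=-(\rho/\kappa)Na .\tag{2}
$$
Thus $a>0$ and $V<\kappa$. By $\kappa=0$ we mean $a\equiv0$. Put $\sigma=\gamma/\beta$ and $\kappa_c=1-\sigma$.

**Assumption 1 (Growing outbreak without prior immunity).** We have $\beta>\gamma>0$, and the initial state is $(1-\varepsilon,\varepsilon,0,0)$ with $0<\varepsilon<\kappa_c$. Unless stated otherwise, $\omega>0$ and $a$ is given by (2).

This assumption is in force throughout. For $\kappa<\kappa_c$, the unique endemic equilibrium point (EEP) has $S=\sigma$, $V=\kappa$ and $I=I^*$, where
$$
x^*:=\beta I^*=\frac{r\omega}{\omega+\gamma},\qquad r:=\beta(\kappa_c-\kappa).
$$
There is no EEP for $\kappa\ge\kappa_c$ [4].

**Definition II.1 (Peak time and height).** The peak time is $T=\inf\{t:\dot I(t)\le0\}\in(0,\infty]$. The peak height is $P=\lim_{t\uparrow T}I(t)$. The *growth phase* is the set of finite times $t\le T$.

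The variables $x=\beta I$, $g=\beta S-\gamma$ and $h=\beta(\gamma I-\omega R)$ satisfy
$$
\dot x=xg,\qquad \dot g=-xg-h-\beta aS,\qquad \dot h=\gamma xg-\omega h+\beta\omega aR.\tag{3}
$$

**Lemma II.1 (Growth phase).** For any schedule and any $\omega\ge0$:

1. In the growth phase, $h\ge\gamma e^{-\omega t}x>0$ and $\dot g\le-xg-h<0$.
2. On $[0,T)$, the ratio $q=h/g>0$ satisfies $\dot q\ge Q(x,q):=q^2-(\omega-x)q+\gamma x$.
3. If $x_1>0$, $\omega-x_1<2\sqrt{\gamma x_1}$ and $x(t_0)\ge x_1$ for some $t_0<T$, then $T\le t_0+C$, where $C$ depends only on $x_1,\gamma,\omega$.

*Proof.* While $g\ge0$, (3) gives $\frac{d}{dt}(e^{\omega t}h)\ge\gamma\dot x$. Since $h(0)=\gamma x(0)$, part 1 follows. Part 2 follows by differentiating $h/g$. In part 3 there is $c>0$ with $Q(x,q)\ge Q(x_1,q)\ge c(1+q^2)$ for all $x\ge x_1$ and $q\ge0$. Hence $\arctan q$ grows at rate at least $c$, and $T-t_0\le\pi/(2c)$. ∎

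**Lemma II.2 (Infinite peak times and continuity).** Let $\kappa\ge0$. If $T=\infty$, the solution converges to the EEP, so $\kappa<\kappa_c$ and $\varepsilon<I^*$. Also, $T$ is a continuous function of $(\kappa,\omega,\varepsilon)$ with values in $(0,\infty]$, including at $\kappa=0$ and at $\omega=0$.

*Proof.* If $T=\infty$, then $S$, $I$ and $V$ are monotone, with $I$ strictly increasing. The solution therefore converges to an equilibrium with $I>\varepsilon$.

Solutions depend continuously on the parameters over bounded time intervals. At $\kappa=0$ this follows from Gronwall's inequality, since $\int aN\,dt\le\kappa$. Continuity of $T$ follows because $\dot g(T)<0$ whenever $T$ is finite. ∎

We also use the recovered share $z=R/N$. Since $N=1-I-V$, we have $\dot I=Ig$ and $\dot z=A$, where
$$
g=\beta(1-z)N-\gamma,\qquad A=(1-z)I\Big(\beta z+\frac\gamma N\Big)-\omega z.\tag{4}
$$
The rate $a$ does not appear in (4). As functions of $(z,I,V)$, the quantity $g$ is strictly decreasing in each variable, and $A$ is strictly increasing in $I$ and $V$.

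## III. Peak Analysis

### A. The height of the peak

We compare solutions using a monotone state variable in place of time, as was done for the SIR model in [8]. Here the suitable variable is $z$.

**Theorem 1 (Confidence lowers the peak).** If $T<\infty$, then $I(t)<I(T)$ for all $t\ne T$. Hence $P=\sup_t I(t)$ in all cases. With the other parameters fixed, $P$ is strictly decreasing in $\kappa\in(0,\infty)$.

*Proof.* We have $A(0)>0$. At a first zero of $A$ in the growth phase, we would have $\dot A=A_IIg+A_VaN>0$, which is impossible. So $A>0$ throughout the growth phase.

Suppose $T<\infty$. Write $I=\varphi(z)$ along the growth phase, and extend $\varphi$ by the constant $P$ for $z\ge z(T)$. Then $\varphi$ is $C^1$ and nondecreasing, and $I<\varphi(z)$ just after $T$. Suppose that equality first recurs at $t_1>T$. Then $Ig-\varphi'A\ge0$ at $t_1$.

- If $z(t_1)\le z(T)$, the same pair $(z,I)$ occurred in the growth phase, with smaller $V$ and with $Ig-\varphi'A=0$. By (4), this expression is negative at $t_1$.
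- If $z(t_1)>z(T)$, then $\varphi'=0$ and $g(t_1)<g(T)=0$.

Both cases are contradictions, which proves the first claim.

Now let $\kappa_1<\kappa_2$, and parametrize the two growth phases by $z$:
$$
\frac{dI_j}{dz}=F:=\frac{Ig}{A},\qquad \frac{dV_j}{dz}=\rho\Big(1-\frac V{\kappa_j}\Big)\frac NA .
$$
At $z=0$, the first nonzero derivatives of the differences are
$$
(V_2-V_1)''=(\kappa_1^{-1}-\kappa_2^{-1})(\rho N/A)^2>0,\qquad (I_1-I_2)'''=-F_V\,(V_2-V_1)''>0 .
$$
So for small $z>0$,
$$
I_2<I_1,\qquad V_2>V_1.\tag{5}
$$
These inequalities persist at every $z>0$ reached in both growth phases. Indeed, consider a first failure. If $V_1=V_2$ and $I_2\le I_1$, then $(V_2-V_1)'>0$. If $I_1=I_2$ and $V_2>V_1$, then $0\le g_2<g_1$ and $A_2>A_1>0$, so $(I_1-I_2)'>0$. Neither is possible at a first zero.

Let $(z_j,P_j,v_j)$ be the limit of $(z,I,V)$ as $t\uparrow T_j$. There $g=0$, so
$$
P_j=1-v_j-\frac{\sigma}{1-z_j}.
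$$
If $z_2<z_1$, then $P_2\le I_1(z_2)<P_1$. If $z_2\ge z_1$, then $v_2\ge v_1$ by (5). Hence $P_2\le P_1$, with equality only if the two limit states coincide.

At a limit state, $A>0$ if $T_j<\infty$ and $A=0$ otherwise. Coincidence therefore forces both times to be finite, contradicting (5), or both to be infinite, in which case $v_1=\kappa_1\ne\kappa_2=v_2$. ∎

### B. The time of the peak

For $0<\kappa<\kappa_c$, define
$$
p(s)=s^2-(\omega+x^*)s+r\omega,\qquad \mu_0=\frac{\rho(1-\kappa)}\kappa,\qquad \mu=\frac{\rho(1-\kappa-I^*)}\kappa .
$$
By (2), $\mu_0$ and $\mu$ are the decay rates of $a$ near the disease-free and endemic equilibria.

**Definition III.1 (No-peak window).** Let $\mathcal D$ be the set of $\kappa\in(0,\kappa_c)$ for which $p$ has a root in $(0,\omega)$. Equivalently, $\omega-x^*\ge2\sqrt{\gamma x^*}$. For $\kappa\in\mathcal D$, let $\lambda\le\lambda_+$ be the roots of $p$. The no-peak window is
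$$
\mathcal W=\{\kappa\in\mathcal D:\ \mu>\lambda\}.
$$

For $\kappa\in\mathcal D$, both roots lie in $(0,\omega)$, because $p(0)$ and $p(\omega)$ are positive. Since $\lambda\lambda_+=r\omega$, we have $\lambda>r$. The condition $\mu>\lambda$ says that vaccination dies out faster than the infection settles.

We need two identities, valid for $0\le\kappa<\kappa_c$:
$$
g=r+\beta(\kappa-V)-\beta(I+R),\qquad (\omega+\gamma)(x^*-x)=\omega g-h-\beta\omega(\kappa-V).\tag{6}
$$
In the growth phase, $R<\gamma I/\omega$ and $N\ge\sigma$. Thus, for $\kappa>0$,
$$
g>r-\beta\Big(1+\frac\gamma\omega\Big)I=r\Big(1-\frac I{I^*}\Big),\qquad a\le\rho e^{-\rho\sigma t/\kappa},\qquad I\le\varepsilon e^{rt+\beta\kappa^2/(\rho\sigma)}.\tag{7}
$$

**Lemma III.1 (A barrier against peaking).** Let $\kappa\in\mathcal D$, $\psi=(\omega-\lambda)g-h$ and $\chi=\psi/a$. At any time in the growth phase with $\chi>\beta\omega\kappa/\rho$, we have $g>0$ and
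$$
\dot\chi\ge(\mu-\lambda)\chi-\beta\omega .\tag{8}
$$
Consequently, $T=\infty$ if $\mu>\lambda$ and, at some time in the growth phase,
$$
\chi>K:=\beta\omega\max\{\kappa/\rho,\ 1/(\mu-\lambda)\}.
$$

*Proof.* The equation $p(\lambda)=0$ reads $\lambda(\omega-\lambda)=(\omega+\gamma-\lambda)x^*$. With (3), it gives
$$
\dot\psi=-\lambda\psi+(\omega+\gamma-\lambda)(x^*-x)g-\beta a\big[(\omega-\lambda)S+\omega R\big].\tag{9}
$$
The hypothesis says that $\psi>\beta\omega(\kappa-V)>0$. Since $h>0$, it implies $g>0$, and then $x<x^*$ by (6). Hence $\dot\psi\ge-\lambda\psi-\beta\omega a$ and $-\dot a/a>\mu$, which proves (8). If $\mu>\lambda$, then $\chi$ increases once it exceeds $K$, so $g$ never vanishes. ∎

Write $L=\ln(1/\varepsilon)$. In the next two lemmas, constants may depend on the fixed parameters and on $\delta,\eta,k$, but not on $\varepsilon$ or $t_0$.

**Lemma III.2 (Early growth).** Let $0<\kappa<\kappa_c$, and fix a sufficiently small $\delta>0$. For $\varepsilon<\delta$, the prevalence reaches $\delta$ at a time $t_\delta<T$, and
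$$
t_\delta=L/r+O(1),\qquad \ln a(t_\delta)=-\mu_0L/r+O(1).
$$
If $\kappa\in\mathcal D$, then $\chi(t_\delta)\ge c\,\varepsilon^{-\mu_0/r}$ for some $c>0$.

*Proof.* Take $\delta\le I^*/2$. By (7), $g>r/2$ until $I=\delta$. So $t_\delta<T$, and the integrals of $I$, $R$ and $\kappa-V$ over $[0,t_\delta]$ are $O(1)$. Integrating $\dot I/I=g$ using (6) gives the first estimate. Integrating (2) with $N=1-\kappa+(\kappa-V)-I$ gives the second. Finally, $\psi(t_\delta)\ge(\omega-\lambda)r/2-\beta\gamma\delta$, which is positive for small $\delta$. ∎

**Lemma III.3 (Late growth).** Let $0\le\kappa<\kappa_c$, and suppose $I(t_0)\ge\delta>0$ with $t_0<T$.

1. If $\omega-x^*<2\sqrt{\gamma x^*}$, then $T\le t_0+C$.
2. If $\kappa\in\mathcal D$ and $\eta>0$, then $x+q\ge\lambda-\eta$ on $[t_0+C,T)$.
3. If $\kappa\in\mathcal D$ and $0<k<\lambda-\mu$, then $T\le t_0+k^{-1}\ln(\rho/a(t_0))+C$.

*Proof.* By (6) and Lemma II.1, on $[t_0,T)$ we have
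$$
x^*-x\le g\le\beta e^{-\beta\delta(t-t_0)}.\tag{10}
$$
Part 1 follows from Lemma II.1(3), with $x_1$ slightly below $x^*$.

For part 2, note that $Q(x,q)=p(x^*+q)-(x^*-x)(q+\gamma)$. Whenever $x^*+q\le\lambda-\eta/2$, this gives $\dot q\ge\eta^2/4-(\omega+\gamma)g$. By (10), this lower bound is at least $\eta^2/8$ after a bounded time. After a further bounded time, $x^*+q$ is therefore at least $\lambda-\eta/2$ and stays so until $T$. Applying (10) again proves part 2.

For part 3, let $w=a/g$. Then
$$
\frac{\dot w}{w}=x+q+\beta Sw-\mu-\frac\rho\kappa\big[(I^*-I)+(\kappa-V)\big].
$$
By part 2, (7) and (10), the right side is at least $k+\gamma w$ on some interval $[t_0+C_1,T)$. If this interval is empty, we are done. Otherwise, $1/w+\gamma/k$ decays on it at exponential rate at least $k$, while remaining above $\gamma/k$. At the start of the interval, $1/w\le\beta e^{\rho C_1/\kappa}/a(t_0)$. Since $a(t_0)\le\rho$, the bound follows. ∎

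**Theorem 2 (Peak time as a function of confidence).** Fix $\beta>\gamma$ and $\rho,\omega>0$, and let $\kappa>0$.

1. If $\kappa\notin\mathcal W$, then $T<\infty$ for every $\varepsilon$. If $\kappa\in\mathcal W$, then $T=\infty$ for all sufficiently small $\varepsilon$.
2. The set $\mathcal W$ consists of one or two intervals, one of which has right endpoint $\kappa_c$.
3. For $\kappa<\kappa_c$,
$$
\lim_{\varepsilon\to0}\frac{T}{\ln(1/\varepsilon)}=
\begin{cases}
\dfrac1r,&\kappa\notin\mathcal D,\\[2mm]
\dfrac1r\Big(1+\dfrac{\mu_0}{\lambda-\mu}\Big),&\kappa\in\mathcal D,\ \mu<\lambda,\\[2mm]
\infty,&\kappa\in\mathcal D,\ \mu\ge\lambda.
\end{cases}
$$
4. For $\kappa>\kappa_c$,
$$
\lim_{\varepsilon\to0}T=\int_0^{\kappa_c}\frac{dv}{\rho(1-v/\kappa)(1-v)}.
$$

*Proof.* *Part 1.* For $\kappa\in\mathcal W$, combine Lemmas III.1 and III.2. For $\kappa\ge\kappa_c$, use Lemma II.2. Lemma III.3 with $t_0=0$ and $\delta=\varepsilon$ covers every remaining case except $\kappa\in\mathcal D$ with $\mu=\lambda$.

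In that case, suppose $T=\infty$. Since $\dot g/g\le-(x+q)$, Lemma III.3(2) and (10) give
$$
0<x^*-x\le g=O(e^{-3\lambda t/4}).
$$
Thus $e^{\lambda t}(x^*-x)g$ is integrable. The functions $I^*-I$ and $\kappa-V$ are also integrable, so (2) gives $a\ge ce^{-\lambda t}$ for some $c>0$. As $S>\sigma$, (9) now yields $e^{\lambda t}\psi\to-\infty$.

Let $m(t)=\exp\int_0^t(x+\omega-\lambda)$. Since $x^*+\omega-\lambda=\lambda_+\ge\lambda$, we have $m\ge c'e^{\lambda t}$ for some $c'>0$. By (3), $\frac d{dt}(mg)\le m\psi\to-\infty$. This contradicts $g>0$.

*Part 2.* The set $\mathcal D$ is an interval with right endpoint $\kappa_c$. On it,
$$
x^*=\frac{\lambda(\omega-\lambda)}{\omega+\gamma-\lambda},\qquad \kappa=\kappa_c-\frac{(\omega+\gamma)x^*}{\beta\omega},\qquad \mu=\frac{\rho\sigma}{\kappa}\Big(1+\frac{x^*}\omega\Big).
$$
So the continuous map $\kappa\mapsto\lambda$ is injective, and hence monotone. Clearing positive denominators turns $\mu>\lambda$ into
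$$
\rho\gamma\big[\omega(\omega+\gamma)-\lambda^2\big]-\omega(\beta-\gamma)\lambda(\omega+\gamma-\lambda)+(\omega+\gamma)\lambda^2(\omega-\lambda)>0.\tag{11}
$$
A cubic is positive on at most two intervals. This one is positive at $0$, and $\lambda\to0$ as $\kappa\uparrow\kappa_c$.

*Part 3.* For $\kappa\notin\mathcal D$, Lemmas III.2 and III.3 give $T=L/r+O(1)$. The case $\mu>\lambda$ follows from part 1.

Let $\kappa\in\mathcal D$ with $\mu\le\lambda$, and take any $k>\lambda-\mu$. By Lemma III.1, $g>0$ and $\dot\chi\ge-k\chi$ as long as $\chi$ exceeds a constant depending on $k$. Starting at $t_\delta$, we obtain
$$
T\ge\frac Lr+\frac{\mu_0L}{kr}-O(1).
$$
Letting $k\downarrow\lambda-\mu$ gives the lower bound, including the case $\mu=\lambda$. If $\mu<\lambda$, Lemma III.3(3) with $t_0=t_\delta$ and $k\uparrow\lambda-\mu$ gives the matching upper bound.

*Part 4.* At $\varepsilon=0$ we have $S=1-V$ and $\dot V=\rho(1-V/\kappa)(1-V)$. So $g$ crosses zero transversally at the stated time, and continuous dependence applies. ∎

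**Remark.** Outside $\mathcal D$, the coefficient $1/r$ increases with $\kappa$, because vaccination slows the outbreak. Beyond $\kappa_c$, the limit is finite and decreasing, because vaccination itself ends the growth. For small seeds, this accounts for the kind of rise and fall seen in [4]. We do not locate the maximum for the particular seed $\varepsilon=0.01$ used there.

### C. The longest possible delay

We now allow $\omega\ge0$. Let $T_{\max}$ be the supremum of $T$ over all schedules. A *pulse* is a solution with $a\equiv0$ and initial state $(S_0,\varepsilon,0,1-\varepsilon-S_0)$, where $\sigma<S_0\le1-\varepsilon$. It represents giving every dose at time zero.

Put
$$
\Lambda=\sqrt{\beta\gamma\varepsilon},\qquad \theta=\sqrt{\beta\varepsilon/\gamma},\qquad \nu=\omega/\Lambda,\qquad b=\big(\beta(1-\varepsilon)-\gamma\big)/\Lambda .
$$
In the variables $\tau=\Lambda t$, $X=I/\varepsilon$, $G=g/\Lambda$ and $H=h/\Lambda^2$, system (3) becomes
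$$
X'=XG,\qquad G'=-\theta XG-H-f_1,\qquad H'=XG-\nu H+f_2,\tag{12}
$$
with $X(0)=H(0)=1$ and $f_1,f_2\ge0$. Pulses are the unforced solutions ($f_1=f_2=0$) with $0<G(0)\le b$. Let $\Theta(\theta,\nu,b)$ be the supremum of the first zero of $G$ over these solutions, counting $\infty$ if there is no zero.

The next proof uses the classical monotone iteration for nonlinear boundary value problems [9].

**Lemma III.4 (Reduction to a pulse).** Suppose a solution of (12) has $G>0$ on $[0,\tau_1]$, where $\tau_1>0$. Let $0\le\hat\theta\le\theta$ and $\hat\nu\ge\nu$. Then the unforced system with parameters $(\hat\theta,\hat\nu)$ has a solution with $0<\hat G(0)\le G(0)$ whose first zero is $\tau_1$. In particular, $\Theta$ is nonincreasing in $\theta$ and nondecreasing in $\nu$ and $b$.

*Proof.* For continuous $u\ge0$ on $[0,\tau_1]$, define
$$
X_u(\tau)=e^{\int_0^\tau u},\qquad H_u(\tau)=e^{-\hat\nu\tau}+\int_0^\tau e^{-\hat\nu(\tau-s)}X_u u\,ds,
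$$
$$
(\Phi u)(\tau)=\int_\tau^{\tau_1}\big(\hat\theta X_uu+H_u\big)\,ds .
$$
The map $\Phi$ preserves order. By (12), $H_G\le H$ and $\Phi G\le G$. The iterates $\Phi^n0$ therefore increase and are bounded by $G$. They are uniformly Lipschitz, so they converge uniformly to a fixed point $\hat G\le G$. This function is positive before $\tau_1$ and vanishes at $\tau_1$. The triple $(X_{\hat G},\hat G,H_{\hat G})$ is the required solution. ∎

**Theorem 3 (Sharp bounds on the delay).** Fix $\beta>\gamma$, and let
$$
c_*=\sqrt2\,\max_{u>0}\frac u{\cosh u}=0.937\ldots
$$

1. For every $\omega\ge0$, $T_{\max}=\Theta(\theta,\nu,b)/\Lambda$. This is also the supremum of $T$ over $\rho,\kappa>0$ in the SIRS-V$_\kappa$ model.
2. If $\omega=0$, then $T_{\max}\le c_*/\Lambda$ for every $\varepsilon$. If $\varepsilon\to0$ and $\omega/\Lambda\to0$, then $\Lambda T_{\max}\to c_*$.
3. There is $\omega_c(\varepsilon)\in[2\Lambda+\beta\varepsilon,\infty]$ such that $T_{\max}$ is finite for $\omega<\omega_c$ and infinite for $\omega>\omega_c$. As $\varepsilon\to0$, the ratio $\omega_c/\Lambda$ converges to a constant $\nu_c\in[2,\,3\sqrt3/2]$ that does not depend on $\beta$ or $\gamma$.

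*Proof.* *Part 1.* Lemma III.4 gives $\Lambda T_{\max}\le\Theta$. It remains to approximate each pulse within the model. The pulse with $S_0=1-\varepsilon$ is the limit $\kappa\to0$, by Lemma II.2.

For any other pulse, set $\kappa=1-\varepsilon-S_0$ and fix $t_1$ below its peak time. Both the pulse and the model solution satisfy (4) with the same initial $(z,I)$. The pulse has $V\equiv\kappa$, and $N>\sigma$ on $[0,t_1]$.

While the two prevalences differ by at most $\sigma/2$, the model solution has $N\ge\sigma/2$. In that region (4) is Lipschitz, and $\int(\kappa-V)\,dt=O(1/\rho)$ by (2). Gronwall's inequality gives uniform convergence of $(z,I)$ on $[0,t_1]$ as $\rho\to\infty$. Since $g(z,I,V)\ge g(z,I,\kappa)$, we have $T>t_1$ for large $\rho$.

*Part 2.* Take any schedule and any $t_1<T$. Set $y=\ln(I/\varepsilon)$ and $k=\Lambda^2e^{-\omega t_1}$. By Lemma II.1, $\dot y>0$ and $\ddot y\le-ke^y$ on $[0,t_1]$. So $\dot y^2/2+ke^y$ is nonincreasing. Writing $e^{y(t_1)}=\cosh^2u$, we obtain
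$$
t_1\le\int_0^{y(t_1)}\frac{dy}{\sqrt{2k(\cosh^2u-e^y)}}=\sqrt{\frac2k}\,\frac u{\cosh u}.
$$
Thus $\Lambda t_1e^{-\omega t_1/2}\le c_*$ for all $t_1<T$. This proves the bound for $\omega=0$. It also gives $\Lambda T_{\max}\le c$ whenever $ce^{-\nu c/2}>c_*$, so $\limsup\Lambda T_{\max}\le c_*$ as $\nu\to0$.

For the lower bound, the unforced system with $\theta=\nu=0$ has the solution
$$
X=H=\frac{\cosh^2u}{\cosh^2s},\qquad G=\sqrt2\cosh u\,\tanh s,\qquad s=u-\frac{\tau\cosh u}{\sqrt2}.
$$
For the maximizing $u$, its first zero is at $\tau=c_*$. Since $b\to\infty$ and $\theta,\nu\to0$, continuous dependence gives $\liminf\Theta\ge c_*$.

*Part 3.* Let $\nu(\theta,b)=\inf\{\nu:\Theta(\theta,\nu,b)=\infty\}$ and $\omega_c=\Lambda\,\nu(\theta,b)$. Monotonicity in $\nu$ gives the threshold property. Lemma II.1(3) with $x_1=\beta\varepsilon$ gives $\omega_c\ge2\Lambda+\beta\varepsilon$. By monotonicity in $\theta$ and $b$, the ratio $\omega_c/\Lambda$ converges to
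$$
\nu_c=\inf_{\theta,b>0}\nu(\theta,b)\ge2 .
$$

Now let $\nu>3\sqrt3/2$. For small $\theta$ and large $b$, the value $G(0)=2\nu/9-\theta$ defines a pulse for which $Y=(2\nu/3)G-H$ is initially positive. Along this pulse,
$$
\nu G+(1+\theta\nu)X-H\equiv2\nu^2/9 .
$$
Since $H>0$ in the growth phase, $Y$ would have to vanish before $G$ does. At a first zero of $Y$, the conserved quantity gives $(1+\theta\nu)X<2\nu^2/9$. Then
$$
Y'=G\big[2\nu^2/9-(1+2\theta\nu/3)X\big]>0,
$$
which is impossible. Hence $\Theta=\infty$, and $\nu_c\le3\sqrt3/2$. ∎

**Remark.** The number $c_*^2=0.878\ldots$ is the Frank-Kamenetskii constant for thermal explosion in a slab. The explicit solution above is the classical one for that problem [10].

## IV. Examples

We take $\beta=1.6$, $\gamma=0.8$ and $\rho=0.12$, as in [4], where the waning rates used are $0.2$ and $3$. Then $\kappa_c=1/2$ and $\mu>0.06/\kappa$.

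**Theorem 4 (The peak time need not be unimodal).** For these values of $\beta,\gamma,\rho$:

1. If $\omega=3$ and $\varepsilon\le10^{-7}$, then $T=\infty$ at $\kappa=0.01$ and $\kappa=0.48$, while $T<\infty$ at $\kappa=1/4$ and at every $\kappa\ge1/2$. In particular, $\mathcal W$ has exactly two components.
2. For every $B>0$ there are $\omega\in[0.2,3]$ and $\varepsilon\in[10^{-7},0.4]$ such that $T(\kappa)$ is finite for all $\kappa$, and yet
$$
\min\{T(\kappa_1),T(\kappa_2)\}>B\max\{T(1/4),T(1/2)\}
$$
for some $0<\kappa_1<1/4<\kappa_2<1/2$.

*Proof.* We establish five facts, for $\omega\in[0.2,3]$.

(a) *$T<\infty$ at $\kappa=1/4$ and for $\kappa\ge1/2$.* At $\kappa=1/4$ we have $\mu<0.36<0.4=r$, and $r<\lambda$ whenever $\kappa\in\mathcal D$. So none of these values lies in $\mathcal W$.

(b) *$T=\infty$ at $\kappa=0.48$ if $\varepsilon\le10^{-7}$.* Here $r=0.032$ and $p(0.06)<0.0036-0.028\omega<0$. So $\kappa\in\mathcal D$ and $\lambda<0.06$. Also $\mu>0.125$, which gives $K<25\omega$.

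For $t\le48$ in the growth phase, (7) gives $I\le\varepsilon e^{7.68}<10^{-3}$ and $g>0.032-8I>0.024$. Thus $T>48$. Using $\omega-\lambda>0.7\omega$ and $h\le1.28I\le6.4\omega I$, we get $\psi(48)>0.01\omega$. Since $a(48)\le0.12e^{-6}<3\cdot10^{-4}$, we have $\chi(48)>33\omega>K$. Lemma III.1 applies.

(c) *$T=\infty$ at $\kappa=0.01$ if $\omega=3$ and $\varepsilon\le0.2$.* Here $r=0.784$ and $x^*>0.6$, so $p(1)<0$. Thus $\lambda<1$, $\mu>6$ and $K<1$. On the other hand, $\chi(0)>(2\cdot0.48-0.256)/0.12>5$.

(d) *$T<\infty$ for $0\le\kappa\le1/4$ if $\omega=0.2$.* Here $x^*\ge0.08$, so Lemma III.3(1) applies.

(e) *If $T=\infty$, then $\varepsilon<0.4$. If also $\kappa\ge1/4$, then $\varepsilon<0.2$.* This follows from $\varepsilon<I^*\le\frac{15}{19}(\frac12-\kappa)$.

Facts (a)–(c) prove part 1.

For part 2, let $\Omega=[0.2,3]\times[10^{-7},0.4]$, with coordinates $(\omega,\varepsilon)$. Let $E_1$ be the set of points at which $T=\infty$ for some $\kappa\in[0,1/4]$. Define $E_2$ in the same way using $[1/4,1/2]$, and put $E=E_1\cup E_2$. These sets are nonempty, and they are closed by Lemma II.2. By (b)–(e):

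- $E$ contains the bottom edge and misses the top edge.
- Points of $E$ on the left edge lie in $E_2$.
- Points of $E$ on the right edge lie in $E_1$.

Write $d$ for Euclidean distance, and put $u=d(\cdot,E)-d(\cdot,\Omega\setminus E)$. Then $u\le0$ on the bottom edge and $u>0$ on the top edge.

Let $v_0=d(\cdot,E_1)-d(\cdot,E_2)$. Define $v=v_0$ on $E$, $v=\max(v_0,0)$ on the left edge, and $v=\min(v_0,0)$ on the right edge. These definitions agree where they overlap, so Tietze's theorem extends $v$ continuously to $\Omega$.

The Poincaré–Miranda theorem [11] states that two continuous functions on a rectangle have a common zero if one has opposite weak signs on the horizontal edges and the other on the vertical edges. At a common zero $\xi$ of $u$ and $v$, the equation $u=0$ gives $\xi\in E\cap\overline{\Omega\setminus E}$. The equation $v=0$ then gives $\xi\in E_1\cap E_2$.

By (a), at $\xi$ we have $T=\infty$ for some $\kappa_1\in[0,1/4)$ and some $\kappa_2\in(1/4,1/2)$. Choose $\xi_n\in\Omega\setminus E$ converging to $\xi$. At each $\xi_n$, the peak time is finite for all $\kappa$. By Lemma II.2, $T(\kappa_1)$ and $T(\kappa_2)$ tend to infinity along this sequence, while $T(1/4)$ and $T(1/2)$ stay bounded. Take $n$ large. If $\kappa_1=0$, continuity lets us replace it by a small positive value. ∎

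For illustration, solving (11) numerically at $\omega=3$ gives $\mathcal W\approx(0,\,0.104)\cup(0.405,\,0.5)$.

## V. Conclusion and Future Work

For a growing outbreak without prior immunity, greater vaccine confidence always lowers the peak. Its effect on timing is less orderly: as confidence rises, a peak can appear, disappear and appear again. Theorem 2 identifies exactly the confidence levels at which the peak can be absent, and Theorem 4 shows that its bound of two intervals is attained. Theorem 3 shows that the two parameters $\rho$ and $\kappa$ already approach the longest delay available to any schedule.

Three questions remain open. We have located the constant $\nu_c$ only within $[2,3\sqrt3/2]$. We have not bounded the number of local maxima of $T(\kappa)$ for a fixed seed. Our counterexamples also rely on waning, so they do not decide whether $T(\kappa)$ is unimodal when $\omega=0$.
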